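# A direct proof of convexity for chance constraints with independent random variables

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15.

*Key words and phrases.* chance constraints, eventual convexity, generalized concavity, random matrix.

**Abstract**

Henrion and Strugarek proved that a separable chance constraint with independent components defines a convex set above an explicit probability level, provided that the right-hand sides are $(-r_i)$-concave and the densities are $(r_i+1)$-decreasing for some $r_i>0$. We derive their theorem, with the same level, from one comparison of each density with a power function. The proof needs no auxiliary lemma, differentiation, change of variables or quantile function. We then obtain their result on matrices with independent, nondegenerate normal rows as a direct application, at a lower level than theirs and without computing a Hessian.

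## 1 Introduction

A chance constraint asks that a decision satisfy a system of random inequalities with a prescribed probability $p$. When the decision $x$ and the $m$-dimensional random vector $\xi$ are separated, the feasible set has the form

$$M(p)=\{x\in D \mid \mathbb P(\xi\le g(x))\ge p\},\tag{1}$$

where $D\subseteq\mathbb R^n$ is convex. By Prékopa's theory ([8], Th. 10.2.1), this set is convex if $\xi$ has a log-concave law and the components $g_i$ are concave. Henrion and Strugarek ([2], Th. 3.2) found that much less is needed when the $\xi_i$ are independent and $p$ is large. It suffices that some negative power $g_i^{-r_i}$ be convex and that the density $f_i$ of $\xi_i$ be $(r_i+1)$-decreasing (see Section 2). The purpose of this note is to simplify the proof of that theorem.

The original proof has two stages. A lemma first shows, by substitution in an integral and differentiation, that $u\mapsto F_i(u^{-1/r_i})$ is concave near zero, where $F_i$ is the distribution function of $\xi_i$. This concavity is then transferred to the decisions through quantiles and a power mean. Extensions to dependent components followed in [3] and [1]. The clearest account known to us is that of Laguel, van Ackooij, Malick and Ramalho [5], who factor $F_i\circ g_i$ as $(F_i\circ G^{-1})\circ(G\circ g_i)$ and study the two factors separately. Their Proposition 8 retains the substitution and differentiation of the original lemma. The recent paper [11] invokes the theorem and its proof from [2].

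We do not transform the distribution function. Given a point $z$ between two feasible decisions, we compare $f_i$ with the multiple of $t^{-r_i-1}$ that agrees with it at $t=g_i(z)$. Integrating this comparison gives exactly the expression whose sign is fixed by the hypothesis on $g_i$. The inequality between arithmetic and geometric means then finishes the proof. Continuity of the densities and strictness of their decrease, both assumed in [2], play no role.

Section 3 contains this proof, and Section 4 gives examples. Section 5 treats the principal application in [2], linear constraints whose coefficient matrix has independent, nondegenerate normal rows.

## 2 Notation

We allow the $g_i$ to take the value $+\infty$, with the conventions $\infty^{-r}=0$ for $r>0$ and $F(\infty)=1$ for a distribution function $F$. This will be convenient in Section 5. The standard normal distribution function is $\Phi$, and $\|\cdot\|$ is the Euclidean norm.

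**Definition 2.1** *Let $r>0$. A function $g:D\to(0,\infty]$ is $(-r)$-concave if $g^{-r}$ is convex on $D$.*

For finite $g$ and $D=\mathbb R^n$, this is the notion used in [2]. There, a density $f$ is called *$(r+1)$-decreasing* if it is continuous on $(0,\infty)$ and $t^{r+1}f(t)$ is strictly decreasing beyond some $t^*>0$. We shall only need $t^{r+1}f(t)$ to be nonincreasing beyond $t^*$. Thus the theorem below contains Theorem 3.2 of [2], with the same critical level.

## 3 The Convexity Theorem

**Theorem 3.1** *In (1), suppose that there are numbers $r_i>0$ and $t_i^*>0$ $(i=1,\dots,m)$ such that:*

1. *Each $g_i$ is $(-r_i)$-concave.*
2. *The $\xi_i$ are independent and have densities $f_i$ for which $t^{r_i+1}f_i(t)$ is nonincreasing on $(t_i^*,\infty)$.*

*Then $M(p)$ is convex for every $p>p^*:=\max_i F_i(t_i^*)$, where $F_i$ is the distribution function of $\xi_i$.*

**Proof.** By independence, the constraint in (1) reads $\prod_i F_i(g_i(x))\ge p$. Let $x,y\in M(p)$, $\lambda\in(0,1)$ and $z=\lambda x+(1-\lambda)y$. Fix an index $i$, omit it from the notation, and put $a=g(x)$, $b=g(y)$, $s=g(z)$. By assumption 1,

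$$s^{-r}\le\lambda a^{-r}+(1-\lambda)b^{-r}.\tag{2}$$

No factor of the product exceeds one, so $F(a),F(b)\ge p>F(t^*)$. Hence $a,b>t^*$, and then $s>t^*$ by (2).

Suppose that $s<\infty$, and put $c=s^{r+1}f(s)\ge0$. By assumption 2, we have $f(u)\ge cu^{-r-1}$ for $t^*<u\le s$ and $f(u)\le cu^{-r-1}$ for $u\ge s$. Therefore, for every $t\in(t^*,\infty]$, on either side of $s$,

$$F(t)-F(s)=\int_s^t f(u)\,du\le\int_s^t cu^{-r-1}\,du=\frac cr\,\bigl(s^{-r}-t^{-r}\bigr).\tag{3}$$

Average (3) over $t=a$ and $t=b$ with weights $\lambda$ and $1-\lambda$. The resulting right-hand side is at most zero by (2), so

$$F(s)\ge\lambda F(a)+(1-\lambda)F(b)\ge F(a)^\lambda F(b)^{1-\lambda}.\tag{4}$$

If $s=\infty$, then (4) holds because $F(s)=1$. Multiplying (4) over all $i$ gives $\prod_iF_i(g_i(z))\ge p^\lambda p^{1-\lambda}=p$, that is, $z\in M(p)$. ■

**Remark 3.2** Read in the variable $t^{-r}$, inequality (3) describes a supporting line of the concave function in Lemma 3.1 of [2]. So the concavity behind the theorem is the one that Henrion and Strugarek discovered. The proof becomes shorter for two reasons. First, (3) is just the hypothesis on $f$, integrated, so there is no need to construct that function, differentiate it or determine its interval of concavity. Second, the comparison is anchored at the actual value $g(z)$, rather than at a power mean associated with the endpoints. This removes the intermediate point and the composition step. The quantiles in [2] disappear as well, together with the preliminary fact $F<1$ that kept them finite.

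## 4 Examples

The first example shows that (3) can hold with equality.

**Example 4.1** Let $f(t)=rt^{-r-1}$ for $t>1$ and $f(t)=0$ otherwise. For this Pareto density, the monotonicity in assumption 2 holds with $t^*=1$, and both sides of (3) equal $s^{-r}-t^{-r}$. If the $\xi_i$ are independent Pareto variables with exponents $r_i$ and the $g_i$ are $(-r_i)$-concave, then $M(p)$ is convex for all $p>0$. Strict decrease, as required in [2], fails for these exponents.

The second example, taken from Proposition 4.1 of [2], is needed in the next section.

**Example 4.2** For the density $f$ of $\mathcal N(\mu,\sigma^2)$, the logarithmic derivative of $t^{r+1}f(t)$ on $(0,\infty)$ is $(r+1)/t-(t-\mu)/\sigma^2$. It is negative precisely when $t$ exceeds

$$t^*=\tfrac12\Bigl(\mu+\sqrt{\mu^2+4(r+1)\sigma^2}\Bigr)>0.\tag{5}$$

The same $t^*$ can be used in Theorem 3.1 after the law is truncated from above, although the truncated density is discontinuous.

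## 5 Chance constraints with independent normal rows

We now consider

$$M(p)=\{x\in\mathbb R^n\mid\mathbb P(\Xi x\le a)\ge p\},\tag{6}$$

where $a\in\mathbb R^m$ and the rows $\xi_i\sim\mathcal N(\mu_i,\Sigma_i)$ of $\Xi$ are independent, with $\Sigma_i$ positive definite. (For a jointly normal matrix, this is equivalent to the pairwise independence stated in [2].) For a single row, convexity for $p\ge1/2$ goes back to Kataoka [4] and to van de Panne and Popp [7]. For any number of rows, Theorem 5.3 of [2] gives convexity when

$$p>\Phi\bigl(\max\{\sqrt3,u^*\}\bigr),\qquad u^*=\max_i\,4\lambda^{(i)}_{\max}\bigl[\lambda^{(i)}_{\min}\bigr]^{-3/2}\|\mu_i\|,\tag{7}$$

where $\lambda^{(i)}_{\max}$ and $\lambda^{(i)}_{\min}$ are the extreme eigenvalues of $\Sigma_i$. That proof estimates a Hessian to show that the ratio $(a_i-\langle\mu_i,x\rangle)/\sqrt{\langle x,\Sigma_ix\rangle}$ is $(-2)$-concave on a suitable set. It then reopens the proof of the general theorem to deal with the origin. Sharper second-order analyses are due to Minoux and Zorgati [6] and to Zhang and Lisser [10].

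We keep the standardization used in [2] but subtract a constant from the ratio. The next lemma shows that the difference is $(-1)$-concave wherever it is positive, so that Theorem 3.1 applies as it stands. Its proof uses the standard representation of a quadratic-over-linear function as a maximum.

**Lemma 5.1** *Let $\alpha>0$, $\nu\in\mathbb R^n$, $d=\|\nu\|$ and $N(x)=d\|x\|+\langle\nu,x\rangle$. Then*

$$h(x)=\frac{\|x\|}{\alpha-N(x)}$$

*is convex on the convex set $\{x\mid N(x)<\alpha\}$.*

**Proof.** The function $N$ is convex and nonnegative. The case $d=0$ is clear, so let $d>0$. Put $\beta=\alpha-N(x)>0$ and $v=d\,x+\|x\|\nu$. Expanding gives

$$\|v\|^2=2d\|x\|N(x),\qquad\langle v,\nu\rangle=d\,N(x)\ge0.$$

The first identity yields $\alpha h(x)=\|x\|+\|v\|^2/(2d\beta)$. Now $\|v\|^2/\beta$ is the maximum of $2\langle w,v\rangle-\beta\|w\|^2$ over $w\in\mathbb R^n$. It is attained at $w=v/\beta$, which satisfies $\langle w,\nu\rangle\ge0$ by the second identity. Consequently,

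$$\alpha h(x)=\|x\|+\frac1{2d}\max_{\langle w,\nu\rangle\ge0}\Bigl\{2d\langle w,x\rangle+2\langle w,\nu\rangle\|x\|+\|w\|^2\bigl(N(x)-\alpha\bigr)\Bigr\}.$$

For each admissible $w$, the expression in braces is convex in $x$. Hence so is $h$. ■

**Theorem 5.2** *In (6), let the rows $\xi_i\sim\mathcal N(\mu_i,\Sigma_i)$ be independent, with $\Sigma_i$ positive definite. Put*

$$d_i=\sqrt{\langle\mu_i,\Sigma_i^{-1}\mu_i\rangle},\qquad\tau_i=\tfrac12\Bigl(d_i+\sqrt{d_i^2+8}\Bigr).$$

*Then $M(p)$ is convex for every $p>\max_i\Phi(\tau_i)$. This level is strictly lower than the one in (7).*

**Proof.** Define

$$\sigma_i(x)=\|\Sigma_i^{1/2}x\|,\qquad N_i(x)=d_i\sigma_i(x)+\langle\mu_i,x\rangle,\qquad D=\{x\mid N_i(x)<a_i\text{ for all }i\}.$$

The set $D$ is convex, and $N_i\ge0$ by the Cauchy–Schwarz inequality. For $x\ne0$, independence gives

$$\mathbb P(\Xi x\le a)=\prod_{i=1}^m\Phi\bigl(d_i+g_i(x)\bigr),\qquad g_i(x):=\frac{a_i-N_i(x)}{\sigma_i(x)}.\tag{8}$$

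Since $p>\Phi(\tau_i)>\Phi(d_i)$, every nonzero $x\in M(p)$ has $g_i(x)>0$ for all $i$, and so lies in $D$. If some $a_i\le0$, then $D$ is empty and $M(p)\subseteq\{0\}$ is convex.

Otherwise $0\in D$, and the product formula in (8) holds at the origin with $g_i(0):=\infty$. Thus

$$M(p)=\{x\in D\mid\mathbb P(\eta\le g(x))\ge p\},$$

where the $\eta_i\sim\mathcal N(-d_i,1)$ are independent. On $D$ we have $1/g_i(x)=h(\Sigma_i^{1/2}x)$, with $h$ as in Lemma 5.1 for $\alpha=a_i$ and $\nu=\Sigma_i^{-1/2}\mu_i$. So each $g_i$ is $(-1)$-concave. By (5), Theorem 3.1 applies with $r_i=1$ and $t_i^*=\tau_i-d_i$, and its critical level is $\max_i\Phi(\tau_i)$.

For the last assertion, put $T=\max\{\sqrt3,u^*\}$. Then $d_i\le[\lambda^{(i)}_{\min}]^{-1/2}\|\mu_i\|\le T/4$, and therefore

$$T(T-d_i)\ge\tfrac34T^2\ge\tfrac94>2.$$

As $\tau_i$ is the positive root of $t(t-d_i)=2$, it follows that $\tau_i<T$. ■

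For instance, if $\Sigma_i=I$ and $\|\mu_i\|=1$ for all $i$, the level is $\Phi(2)\approx0.977$, whereas (7) gives $\Phi(4)\approx0.99997$.

**Remark 5.3** We claim no priority for the level in Theorem 5.2. Conditions for the concavity of a single factor in (8) were obtained in [6], and the best threshold for that concavity is the subject of Corollary 1 in [10]. We recall an expression of the form $\tau_i$ in connection with [6], but have not checked it against that text. The contribution of this section is the derivation from Lemma 5.1 and Theorem 3.1.
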